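# Implicit Equations for Quasisymmetric Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give lower bounds for the equations of the quasisymmetric independence models $\mathrm{QSI}_t$ of Kateri, Mohammadi and Sturmfels. For full $I\times I$ tables with $I\ge 5$ and $0\le t<1$, equations of degree at least $I$ are needed. For suitable sparse graphs on $I$ nodes, and every $t\in[0,1]$, both the number and the largest degree of the minimal generators are doubly exponential in $I$. This is the worst possible growth, up to the constant in the top exponent. The proof rests on a universality theorem for the completion of matrices to rank two.

**Keywords:** square contingency tables; algebraic statistics; implicitization; matrix completion; Mayr–Meyer ideals.

## 1 Introduction

In a square contingency table, rows and columns often record the same $I$ categories on two occasions. The model of symmetric independence says that the two responses are independent and identically distributed. Kateri, Mohammadi and Sturmfels (2015) relax it by adding one parameter per category, which accounts for unequal margins. This gives the models of quasisymmetric independence, $\mathrm{QSI}_t$ for $t\in[0,1]$. They are submodels of the family $\mathrm{QS}_t$, which runs from classical quasisymmetry at $t=0$ to Pearsonian quasisymmetry at $t=1$. Both families can be defined on any graph $G$, whose edges specify the off-diagonal cells that are present.

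The algebra of $\mathrm{QS}_t$ is well understood. By Section 3 of that paper, its prime ideal is generated by one polynomial for each cycle of $G$, of degree at most $I$. The ideal is Cohen–Macaulay and degenerates to a squarefree monomial ideal. Section 5 of the same paper asks for the implicit equations of $\mathrm{QSI}_t$. For the complete graph, it reports quadratic generators when $t=1$, and a cubic generator when $I=3$ and $t$ is general.

We show how far these results can be extended. Quadratic generation has no analogue in bounded degree for any $t<1$. On arbitrary graphs, the linear bound for $\mathrm{QS}_t$ must be replaced by a doubly exponential one, even for $t=1$. Table 1 gives a summary.

| Model | Graph | Degree to generate the ideal | Degree to define the variety |
|---|---|---|---|
| $\mathrm{QS}_t$ | any | $\le I$ | $\le I$ |
| $\mathrm{QSI}_1$ | complete | $2$ | $2$ |
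| $\mathrm{QSI}_t$, $t<1$ | complete, $I\ge5$ | $\ge I$ | $\ge I$ |
| $\mathrm{QSI}_t$, any $t$ | worst sparse graph | $2^{2^{\Theta(I)}}$ | $2^{\Theta(I)}$ |

*Table 1: The first two rows are from Kateri et al. (2015), and the last two are proved here. Sparse means at most $CI$ edges, for a large absolute constant $C$. Varieties are taken over $\mathbb C$.*

Equations of high degree are known for other statistical models. Geiger, Meek and Sturmfels (2006) found graphical models with generators of degree exponential in the number of random variables. De Loera and Onn (2006) proved a universality theorem for Markov bases of three-way tables. Doubly exponential behavior originates with Mayr and Meyer (1982) and Bayer and Stillman (1988). It was carried over to prime ideals by Chistov (2009) and by McCullough and Peeva (2018), and we borrow from the latter the idea of converting syzygies into generators of a prime ideal. Those primes were designed for the purpose. In our setting the parametrization is prescribed, and only the graph can be chosen.

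Section 2 defines the models, gives upper bounds, and treats full tables. Section 3 relates $\mathrm{QSI}_t$ to matrices of rank two and derives the exponential bound. Section 4 shows that a coordinate projection of the rank two matrices can cross itself along an arbitrary singularity, up to a smooth factor. Section 5 deduces our main result, Theorem 5.2.

## 2 Quasisymmetric Independence Models

Fix $t\in[0,1]$ and a simple graph $G$ on $\{1,\dots,I\}$ with edge set $E$. The model $\mathrm{QSI}_t$ on $G$ has the parametrization

$$
p_{ii}=s_i^2,\qquad p_{ij}=s_is_j\left(1+\frac{(1+t)(a_i-a_j)}{2+(1-t)(a_i+a_j)}\right)\quad\text{for }\{i,j\}\in E. \tag{1}
$$

Each edge contributes both $p_{ij}$ and $p_{ji}$, so there are $N=I+2|E|$ coordinates. We drop the normalization $\sum s_i=1$, which has no effect on homogeneous relations. Let $X_{G,t}\subset\mathbb C^N$ be the closure of the image of (1), and let $\mathcal J_{G,t}$ be its homogeneous prime ideal. We study three numbers:

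- $\mu(G,t)$, the smallest number of generators of $\mathcal J_{G,t}$;
- $d(G,t)$, the smallest $d$ such that $\mathcal J_{G,t}$ is generated in degrees at most $d$;
- $e(G,t)$, the smallest $e$ such that $X_{G,t}$ is the zero set of polynomials of degree at most $e$.

Clearly $e(G,t)\le d(G,t)$. All constants implicit in our $O$-notation are absolute.

**Proposition 2.1.** *For every $G$ and $t\in[0,1]$, we have $e(G,t)\le\deg X_{G,t}\le 2^{I+5|E|}$. Both $d(G,t)$ and $\mu(G,t)$ are at most $2^{2^{O(I)}}$.*

*Proof.* Introduce one unknown per edge for the inverse of the denominator in (1). The graph of the parametrization then has a prime ideal of dimension $2I$ in $O(I^2)$ unknowns. It is generated by $I+|E|$ polynomials of degree at most $2$ and $2|E|$ polynomials of degree at most $4$.

By Bézout's inequality, this graph has degree at most $2^{I+5|E|}$. Linear projection does not increase the degree, and an irreducible variety of degree $\delta$ is the zero set of polynomials of degree at most $\delta$ (Heintz, 1983). This proves the first claim.

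By Mayr and Ritscher (2013), if an ideal of dimension $r$ in $n$ unknowns is generated in degrees at most $4$, then its reduced Gröbner basis for any term order has degree at most $2^{n^{O(1)}2^{O(r)}}$. An elimination order gives the bound on $d(G,t)$. Finally, minimal generators are linearly independent, so

$$
\mu(G,t)\le (d(G,t)+1)^N. \tag{2}
$$

This bounds $\mu(G,t)$. ∎

For $t<1$ it is convenient to set $\beta_i=1+(1-t)a_i$ and $\kappa=(1+t)/(1-t)$. On the model we have

$$
r_{ij}:=\frac{p_{ij}+p_{ji}}2=s_is_j,\qquad
q_{ij}:=\frac{p_{ij}-p_{ji}}{2\kappa}=s_is_j\frac{\beta_i-\beta_j}{\beta_i+\beta_j},\qquad
h_{ij}:=r_{ij}+q_{ij}=\frac{2s_is_j\beta_i}{\beta_i+\beta_j}. \tag{3}
$$

Full tables correspond to the complete graph $K_I$.

**Theorem 2.2.** *Let $0\le t<1$, and let $I=3$ or $I\ge5$. Then $e(K_I,t)\ge I$.*

*Proof.* Write $X=X_{K_I,t}$. Let $L$ be the space of skew-symmetric tables supported on the cycle $1,2,\dots,I,1$. Its coordinates are $q_{12},q_{23},\dots,q_{I1}$.

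We first show that $X$ contains the hyperplane $\{q_{I1}=0\}$ of $L$. Given nonzero numbers $c_1,\dots,c_{I-1}$, put

$$
s_i=\varepsilon^i,\qquad \beta_i=(-1)^i(1+x_i),\qquad x_i=2\varepsilon^{2i+1}/c_i\ \ (i<I),\qquad x_I=0 .
$$

As $\varepsilon\to0$, all $p_{ii}$ and $r_{ij}$ tend to zero, and so does $q_{ij}$ when $j-i$ is even. When $j-i$ is positive and odd,

$$
q_{ij}=\varepsilon^{i+j}\,\frac{2+x_i+x_j}{x_i-x_j}=c_i\,\varepsilon^{j-i-1}(1+O(\varepsilon)).
$$

The limit is the point of $L$ with coordinates $(c_1,\dots,c_{I-1},0)$. By symmetry, $X$ contains all $I$ coordinate hyperplanes of $L$. Hence every polynomial of degree less than $I$ that vanishes on $X$ also vanishes on $L$.

It remains to show that $L\not\subset X$. We read indices modulo $I$. For odd $I$, the polynomial $\prod_i h_{i,i+1}-\prod_i h_{i+1,i}$ vanishes on $X$ by (3). On $L$ it equals $2\prod_i q_{i,i+1}$.

For even $I\ge6$, consider the square matrix $(h_{ij}h_{i+2,j})$, with rows indexed by odd $i$ and columns by even $j$. At a general point of $X$, scaling its rows and columns turns the entries into

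$$
\frac1{\beta_i+\beta_j}-\frac1{\beta_{i+2}+\beta_j}.
$$

These sum to zero over $i$, so the determinant vanishes on $X$. On $L$, the only nonzero entry of row $i$ is in column $i+1$. There the determinant equals $\pm\prod_{i=1}^I q_{i,i+1}$. ∎

**Example 2.3.** Let $I=3$ and $t<1$. The table

$$
\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}
$$

satisfies every quadric in $\mathcal J_{K_3,t}$, but it does not lie on $X_{K_3,t}$. This explains the cubic generator observed by Kateri et al. (2015, §5). ♢

## 3 Matrices of Rank Two

From now on $G$ is bipartite, and we call its two kinds of nodes *rows* and *columns*. Assign a vector $u_i\in\mathbb C^2$ to each row and a vector $v_j\in\mathbb C^2$ to each column. Consider the map

$$
\pi:(u,v)\mapsto (u_i\cdot v_j)_{ij\in E}\in\mathbb C^E .
$$

The closure of its image is denoted by $Y_G$. This is the closure of the set of partial matrices that can be completed to rank at most two. The Zariski and Euclidean closures agree, since the image is constructible. Using the action of $\mathrm{GL}_2$, we may fix the vectors of two rows to be $(1,0)$ and $(0,1)$ without changing $Y_G$. In particular, $\dim Y_G\le 2I-4$ if $G$ has at least two rows.

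Set $Y_{G,1}=Y_G$. For $t<1$, let $Y_{G,t}$ be the closure of the coordinatewise inverse of $Y_G\cap(\mathbb C^*)^E$. The next result exhibits $Y_{G,t}$ as a linear retract of the model. Retracts are used in a similar way for toric rings by Ohsugi, Herzog and Hibi (2000).

**Proposition 3.1.** *Let $G$ be bipartite and $t\in[0,1]$. Define $\iota:\mathbb C^E\to\mathbb C^N$ by $p_{ij}=y_{ij}$ and $p_{ji}=-y_{ij}$ for each edge with row $i$ and column $j$, with all diagonal entries zero. Then $\iota^{-1}(X_{G,t})=Y_{G,t}$, and pullback along $\iota$ maps $\mathcal J_{G,t}$ onto the prime ideal of $Y_{G,t}$.*

*Proof.* Write $X=X_{G,t}$ and $Y=Y_{G,t}$. We show that $\iota(Y)\subset X$, and we find a linear map $\rho$ with $\rho\circ\iota=\mathrm{id}$ and $\rho(X)\subset Y$. This suffices, because any $f$ vanishing on $Y$ is the pullback of $f\circ\rho\in\mathcal J_{G,t}$.

Let $t=1$. Taking $u_i=s_i(x_i,-1)$ and $v_j=s_j(1,x_j)$, we see that a general point of $Y$ has the form $y_{ij}=s_is_j(x_i-x_j)$. Thus $\rho(p)_{ij}=(p_{ij}-p_{ji})/2$ maps $X$ into $Y$. The point of $X$ with parameters $(\varepsilon s,\ \varepsilon^{-2}x)$ tends to $\iota(y)$ as $\varepsilon\to0$.

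Let $t<1$, and put $\rho(p)_{ij}=\kappa h_{ij}$. By (3), the reciprocals of these numbers are entries of a matrix of rank at most two. Hence $\rho(X)\subset Y$. A general point of $Y$ has the form $y_{ij}=s_is_j/(x_i-x_j)$. Replace $s$ by $\varepsilon s$, and take $\beta_i=1+2\kappa\varepsilon^2x_i$ for rows and $\beta_j=-1-2\kappa\varepsilon^2x_j$ for columns. Then $\kappa q_{ij}\to y_{ij}$, while the $r_{ij}$ and the diagonal entries tend to zero. So $\iota(y)\in X$. ∎

Attaching a leaf to $G$ replaces $Y_{G,t}$ by $Y_{G,t}\times\mathbb C$. Lower bounds obtained from Proposition 3.1 therefore persist when we enlarge $G$ by leaves.

Our constructions start from the *cube graph*. It has rows $1,\dots,4$, columns $1,\dots,4$, and an edge $ij$ whenever $i\ne j$. Completing its partial matrices to rank two leads to a quadratic equation; see Bernstein, Blekherman and Sinn (2020, §3). We need one explicit instance.

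**Example 3.2.** Consider the matrix

$$
K(\alpha,\lambda)=\begin{bmatrix}\lambda&\alpha&1&1\\-\alpha&\lambda&1&-1\\-1&-1&\lambda&\alpha\\-1&1&-\alpha&\lambda\end{bmatrix}
=\begin{bmatrix}B&D\\-D&B\end{bmatrix}.
$$

Here $B=\lambda\,\mathrm{Id}+\alpha\Omega$, where $\Omega^2=-\mathrm{Id}$, $D^2=2\,\mathrm{Id}$ and $D\Omega=-\Omega D$. The rank is two exactly when $BD^{-1}B=-D$, that is, when $\lambda^2+\alpha^2=-2$.

Take $\alpha=1$ and $\lambda=\pm\sqrt{-3}$. The two matrices have the same off-diagonal part $y_0\in(\mathbb C^*)^{12}$. Their factorizations with $u_1=(1,0)$ and $u_2=(0,1)$ satisfy

$$
v_3=(1,1),\qquad v_4=(1,-1),\qquad u_3=\tfrac12(\lambda+1,\ \lambda-1).
$$

The two values of $u_3$ are linearly independent. ♢

**Lemma 3.3.** *Let $\pi:\mathbb C^{12}\to\mathbb C^{12}$ be the map of the cube graph, with $u_1=(1,0)$ and $u_2=(0,1)$ fixed. There is a neighborhood $U$ of $y_0$ whose preimage consists of two disjoint sheets, each mapped biholomorphically onto $U$.*

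*Proof.* Let $x_1,x_2$ be the first two diagonal entries of a completion of $y$ of rank at most two. Consider the minor with rows $123$ and columns $124$, and the minor with rows $124$ and columns $123$. They involve no other diagonal entries. At $y=y_0$ they are

$$
F_1=x_1x_2-x_1+x_2+3,\qquad F_2=-x_1x_2-x_1+x_2-3 .
$$

For every $y$, the combination $y_{43}F_1-y_{34}F_2$ is affine-linear in $(x_1,x_2)$. At $y_0$ it equals $2(x_1-x_2)$. So, for $y$ near $y_0$, we can solve for $x_2$, and $F_1$ becomes a quadratic in $x_1$ close to $x_1^2+3$. Its two roots are distinct and holomorphic in $y$.

Each root determines the first two rows of the matrix, and hence all $v_j$. At $y_0$ we have $\det(v_1,v_2)=x_1x_2+1=-2$, so Cramer's rule determines $u_3$ and $u_4$. We obtain holomorphic maps $\sigma^\pm$ near $y_0$, with values in disjoint open sets, such that $\pi^{-1}(y)\subset\{\sigma^+(y),\sigma^-(y)\}$.

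By Example 3.2, both points $\sigma^\pm(y_0)$ lie in the fiber over $y_0$. Near them, $\sigma^\pm\circ\pi$ is the identity. Source and target have the same dimension, so $\pi$ is locally biholomorphic there, with inverse $\sigma^\pm$. ∎

A chain of cubes shows that the first bound in Proposition 2.1 has the right order of growth for sparse graphs.

**Theorem 3.4.** *For each positive multiple $I$ of $8$, there is a bipartite graph $G$ with $I$ nodes and $2I-3$ edges such that $e(G,t)\ge2^{I/4-1}$ for all $t\in[0,1]$.*

*Proof.* The number $k=I/4-1$ is odd. Take pairs of rows $R_0,\dots,R_k$ and pairs of columns $C_0,\dots,C_k$. For $\ell=1,\dots,k$, place a cube on the rows $(R_{\ell-1},R_\ell)$ and the columns $(C_\ell,C_{\ell-1})$. This uses $8k+4=2I-4$ edges. One extra edge joins the first row of $R_0$ to the first column of $C_k$.

Give cube $\ell$ the off-diagonal entries of $(-1)^{\ell-1}K(\alpha_\ell,\lambda_\ell)$, where $\alpha_\ell$ is close to $1$. These assignments agree on the shared blocks $R_\ell\times C_\ell$. By Lemma 3.3, each cube has two completions, and they vary holomorphically with the $2I-4$ entries. The shared blocks are invertible, so the factorizations of consecutive cubes can be matched by $\mathrm{GL}_2$. Each of the $2^k$ choices thus extends to a matrix of rank two. This gives $2^k$ holomorphic values for the extra entry.

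We check that these values are distinct. At the base point, the choices are the signs of $\lambda_\ell=\pm\sqrt{-2-\alpha_\ell^2}$. The block $R_0\times C_k$ equals

$$
\pm B_1D^{-1}B_2D^{-1}\cdots D^{-1}B_k=\text{const}\cdot\prod_{\ell=1}^k\bigl(\lambda_\ell\,\mathrm{Id}+(-1)^{\ell-1}\alpha_\ell\Omega\bigr),
$$

where the nonzero constant depends only on $k$. The $\ell$-th factor has the eigenvalues $\sqrt2\,w_\ell$ and $-\sqrt2/w_\ell$, where $\sqrt2\,w_\ell=\lambda_\ell+(-1)^{\ell-1}\alpha_\ell\sqrt{-1}$. The extra entry is half the trace of the block. Since $k$ is odd, it is a nonzero constant times

$$
w_1\cdots w_k-(w_1\cdots w_k)^{-1}.
$$

Changing the sign of $\lambda_\ell$ inverts $w_\ell$. The $w_\ell$ vary independently over open sets as the $\alpha_\ell$ vary. For general $\alpha_\ell$, the $2^k$ values are therefore distinct and nonzero.

They remain so on an open subset of $(\mathbb C^*)^{2I-4}$. Hence every nonzero polynomial that vanishes on $Y_G$, or on its coordinatewise inverse, has degree at least $2^k$ in the extra coordinate. Both are proper subvarieties of $\mathbb C^{2I-3}$. Now apply Proposition 3.1. ∎

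## 4 Universality

We next study points of $Y_G$ that have exactly two completions. Two assignments $(u^+,v^+)$ and $(u^-,v^-)$ agree on the edge $ij$ if and only if the vectors

$$
P_i=(u_i^+,\,u_i^-),\qquad Q_j=(v_j^+,\,-v_j^-) \tag{4}
$$

satisfy $P_i\cdot Q_j=0$. This is an incidence between a point and a plane in $\mathbb P^3$. A similar translation, for pairs of equal distances, is due to Elekes and Sharir (2011).

For a bipartite graph $H$, let $W_H$ be the scheme of nonzero vectors $P_i,Q_j\in\mathbb C^4$, one for each node, defined by $P_i\cdot Q_j=0$ for all edges $ij$. All germs below are complex analytic and may be nonreduced. We say that a germ is a *cylinder* over another if it is isomorphic to the product of that germ with some $(\mathbb C^r,0)$.

A scheme $Z\subset\mathbb C^n$ has *size $n$* if it is defined by at most $n$ equations of the form $z+z'=z''$ or $zz'=z''$. Here each of $z,z',z''$ is an unknown, $0$ or $1$. Any system of equations over $\mathbb Z$ can be brought to this form by naming intermediate results.

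The following lemma is the construction of von Staudt that underlies Mnëv's universality theorem. Lee and Vakil (2013) give a version for schemes. We include a proof because we need a linear bound on the size of the graph.

**Lemma 4.1.** *Let $Z$ have size $n$, and let $o\in Z$. There are a connected bipartite graph $H$, with $O(n)$ nodes and edges, and a point $w\in W_H$ such that $(W_H,w)$ is a cylinder over $(Z,o)$.*

*Proof.* We refer to rows as points and to columns as planes. Begin with five points $A_0,\dots,A_4$ and a plane $\Pi$ adjacent to $A_0,A_1,A_2,A_4$. Let $\mathcal B$ be the set of realizations in which $A_0,\dots,A_3$ is a basis and $A_4=c_0A_0+c_1A_1+c_2A_2$ with $c_0c_1c_2\neq0$. It is open in a vector bundle over $\{\Pi\ne0\}$, so it is smooth.

Express all further points in the basis $c_0A_0,c_1A_1,c_2A_2,A_3$, and all further planes in the dual basis. Join each further point to $\Pi$ and each further plane to $A_3$. Their last coordinates then vanish, so they become points and lines in $\mathbb P^2$. There $A_0,A_1,A_2,A_4$ are $(1{:}0{:}0)$, $(0{:}1{:}0)$, $(0{:}0{:}1)$, $(1{:}1{:}1)$. Up to units, the remaining equations do not depend on the point of $\mathcal B$. We write $(x,y)$ for $(1{:}x{:}y)$.

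A *step* adds a node adjacent to two earlier points, or to two earlier lines, that are distinct for all values of the unknowns. The new vector is a nonzero multiple of their cross product. So a step multiplies the scheme by $\mathbb C^*$. A bounded number of steps yields the lines $x=0$, $y=0$, $x=1$, $y=1$, $x=y$, and the point $(0{:}1{:}{-1})$.

For each unknown $z$, add a point adjacent to the line $y=0$. We restrict to the open set where this point is finite, and call it $(z,0)$. This multiplies the scheme by $\mathbb C^*\times\mathbb C$. Three steps give the line $x=z$, the point $(z,z)$ and the line $y=z$. Any point $(z,z')$ now takes one step.

For an equation $z+z'=z''$, construct a new point $(z,z')$ and a new line through $(z'',0)$ and $(0{:}1{:}{-1})$. For an equation $zz'=z''$, construct a new point $(z',z'')$ and a new line through $(0,0)$ and $(1,z)$. In each case, join the new point to the new line. That edge imposes the given equation, up to a unit.

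The resulting graph is connected and has $O(n)$ nodes and edges. An open subscheme of $W_H$ is isomorphic to $\mathcal B\times(\mathbb C^*)^m\times Z$ for some $m$. ∎

The main result of this section realizes $W_H$ as a self-intersection of some $Y_G$.

**Theorem 4.2.** *Let $H$ be a connected bipartite graph with $n\ge2$ nodes and $m$ edges, and let $w\in W_H$. There are a connected bipartite graph $G$, with $2n+10$ nodes and $m+3n+17$ edges, and a point $y\in Y_G$ with no zero coordinate, such that $(Y_G,y)$ is the union of two smooth germs $Y^+$ and $Y^-$ whose scheme-theoretic intersection is a cylinder over $(W_H,w)$.*

*Proof.* **Step 1: the graph.** Take the disjoint union of $H$ and the cube. Add a column, the *link*, adjacent to row $3$ of the cube and to one row $i_0$ of $H$. We call the link and the nodes of $H$ *active*. The edges of $H$ and the two new edges are also called active.

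Give each active node a new neighbor, its *anchor*. Join every anchor that is a column to rows $1,2$ of the cube. Join every anchor that is a row to columns $3,4$ of the cube. This is the graph $G$. Let $M$ be its parameter space, with $u_1=(1,0)$ and $u_2=(0,1)$ fixed in the cube.

**Step 2: the point.** We construct $x^+,x^-\in M$ with $\pi(x^+)=\pi(x^-)$. On the cube, use the two factorizations in Example 3.2, and put $P_0=(u_3^+,u_3^-)$.

The group $\mathrm{GL}_4$ acts on $W_H$ by $P\mapsto gP$ and $Q\mapsto g^{-T}Q$. Let $\Gamma$ be the set of pairs $(g,Q)$ such that $P_0$ and $gP_{i_0}$ are independent and $Q$ is orthogonal to both. This is a vector bundle over a dense open subset of $\mathrm{GL}_4$, so it is irreducible. Given $(g,Q)\in\Gamma$, place $gw$ on $H$ and $Q$ on the link. By (4), each active node receives two vectors $z^+,z^-\in\mathbb C^2$. We claim that a general point of $\Gamma$ has the following properties.

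(a) On each active edge, $u^+\cdot v^+\ne0$ and $u^\pm\cdot(v^+-v^-)\ne0$.

(b) At each active node, $\det(z^+,z^-)\neq0$, and $z^+-z^-$ is not a multiple of $(1,0)$, $(0,1)$, $(1,1)$ or $(1,-1)$.

Condition (a) is symmetric in rows and columns, because $u^+\cdot v^+=u^-\cdot v^-$ implies

$$
u^\pm\cdot(v^+-v^-)=-(u^+-u^-)\cdot v^\mp .
$$

Suppose that one end of an edge has independent vectors $z^+,z^-$. We show that a general orthogonal vector at the other end satisfies (a) on the edge and (b) at that end. It must avoid an irreducible quadric and finitely many hyperplanes in $\mathbb C^2\times\mathbb C^2$. Each of these hyperplanes has a normal vector whose two halves are dependent. None of them is the hyperplane of orthogonal vectors, whose normal vector has independent halves.

Apply this twice, starting from $P_0$. We obtain $Q\perp P_0$ and then $P\perp Q$, with $P$ independent of $P_0$, such that (a) holds for both pairs and (b) holds for $Q$ and $P$. Choosing $g$ with $gP_{i_0}=P$ satisfies the conditions at the link and on its two edges. Moreover, $\mathrm{GL}_4$ is transitive on orthogonal pairs of nonzero vectors, so any one edge of $H$ can be moved to $(P,Q)$. Each of the finitely many conditions thus holds on a nonempty open subset of $\Gamma$. This proves the claim. We fix such a point of $\Gamma$ and rename $gw$ as $w$.

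To the anchor of an active node we assign, in both $x^+$ and $x^-$, the vector $(z^+-z^-)^\perp$, where $(a,b)^\perp=(-b,a)$. Its products with $z^+$ and $z^-$ both equal $\det(z^+,z^-)$. Hence $x^+$ and $x^-$ have the same image $y$. By Example 3.2, (a) and (b), no coordinate of $y$ is zero.

**Step 3: the two branches.** Let $U$ be a small neighborhood of $y$, and let $x\in\pi^{-1}(U)$. By Lemma 3.3, the cube part of $x$ lies on one of two sheets. This splits $\pi^{-1}(U)$ into disjoint open sets $M^+\ni x^+$ and $M^-\ni x^-$. We recover $x$ from its sheet and from $\pi(x)$.

The cube part is given by Lemma 3.3. The vector of each anchor is determined by its products with $u_1,u_2$, or with $v_3,v_4$. Now visit the active nodes along a spanning tree of the active edges, starting from row $3$ of the cube. For each node we know the products of its vector with the vectors of its parent and its anchor. By (a), these two vectors are independent at $x^+$ and at $x^-$. So Cramer's rule applies, after shrinking $U$.

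These formulas define holomorphic maps $\sigma^\pm:U\to M$ with $\sigma^\pm\circ\pi=\mathrm{id}$ on $M^\pm$. Therefore $\pi$ maps $M^\pm$ isomorphically onto the closed submanifold

$$
Y^\pm=\{y'\in U:\ \pi(\sigma^\pm(y'))=y'\}.
$$

The set $\pi(M)\cap U=Y^+\cup Y^-$ is closed in $U$. Hence it equals $Y_G\cap U$.

**Step 4: the intersection.** By Step 3, the germ of $Y^+\cap Y^-$ is isomorphic to the germ at $(x^+,x^-)$ of the fiber product $M\times_{\mathbb C^E}M$. That scheme has one equation for each edge of $G$.

- The edges of the cube define a smooth germ $S$, by Lemma 3.3. On $S$, the two copies of $v_3$ agree, and so do the two copies of $v_4$.
- The edges of $H$ define $(W_H,w)$, by (4).
- The two active edges at the link impose two independent linear equations on its four coordinates.
- The three edges at an anchor impose linear equations on its two vectors $b^+,b^-\in\mathbb C^2$. Two of them say that $b^+=b^-$. The third then reads $b^+\cdot(z^+-z^-)=0$. These three equations are independent, since $z^+\ne z^-$.

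The fiber product is thus locally an iterated vector bundle over $S\times W_H$. So it is a cylinder over $(W_H,w)$. ∎

## 5 Minimal Generators

We now apply Theorem 4.2 to a singularity with many syzygies. We use the following theorem of Bayer and Stillman (1988) on the ideals of Mayr and Meyer (1982); see also Bayer and Mumford (1993, §3).

> There is a constant $C$ such that, for every $k\geq1$, some polynomial ring $R$ in at most $Ck$ unknowns contains a homogeneous ideal $J_k$ with the following properties. It is generated by at most $Ck$ monomials and differences of two monomials, all of degree at most $C$. It has a minimal first syzygy of some degree $\delta\ge 2^{2^k}$, that is, $\operatorname{Tor}_2^R(R/J_k,\mathbb C)_\delta\ne0$.

Linear generators can be removed by substitution, and this changes $\operatorname{Tor}_2$ only in bounded degrees. For large $k$ we may thus assume that $J_k$ contains no linear forms.

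The analytic changes of coordinates in Section 4 do not preserve degrees, but they do preserve Betti numbers. We therefore exchange one syzygy of high degree for many syzygies. Let $J\subset R=\mathbb C[x_1,\dots,x_n]$ be homogeneous, and let $R'=\mathbb C[x,x']$ be the ring in two sets of $n$ unknowns. The *polarization* $J'\subset R'$ is generated by the coefficients of $f(\xi x+\eta x')$ with respect to $\xi,\eta$, where $f$ runs over homogeneous generators of $J$.

**Lemma 5.1.** *If $\operatorname{Tor}_2^R(R/J,\mathbb C)_\delta\neq0$, then $\dim\operatorname{Tor}_2^{R'}(R'/J',\mathbb C)\ge\delta+1$.*

*Proof.* The group $\mathrm{GL}_2$ acts on the pairs $(x_i,x_i')$ and preserves $J'$. So $V=\operatorname{Tor}_2^{R'}(R'/J',\mathbb C)_\delta$ is a polynomial representation of degree $\delta$.

Compute $V$ with the Koszul complex. The part of that complex of degree zero in $x'$ is the Koszul complex of $R/J$. Hence the weight $(\delta,0)$ occurs in $V$. The only irreducible polynomial representation containing this weight is $\mathrm{Sym}^\delta\mathbb C^2$, which has dimension $\delta+1$. ∎

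We can now prove our main result. By Proposition 2.1, only the constant $c$ in these bounds can be improved, even if arbitrary graphs are allowed.

**Theorem 5.2.** *There is a constant $c>0$ such that, for every sufficiently large $I$, some connected bipartite graph $G$ with $I$ nodes and $O(I)$ edges satisfies*

$$
\mu(G,t)\ \ge\ 2^{2^{cI}}\qquad\text{and}\qquad d(G,t)\ \ge\ 2^{2^{cI}}\qquad\text{for all }t\in[0,1].
$$

*Proof.* Let $k$ be large. The polarization $J_k'$ has $O(k)$ generators in $O(k)$ unknowns. Each generator has bounded degree, boundedly many terms, and bounded integer coefficients. So the scheme $Z$ defined by $J'_k$ is isomorphic to a scheme of size $O(k)$.

Apply Lemma 4.1 at the origin of $Z$, and then Theorem 4.2. We obtain a graph $G$ with $O(k)$ nodes and edges, and a point $y\in Y_G\cap(\mathbb C^*)^E$. Let $T$ be the ring of convergent power series at $y\in\mathbb C^E$. Let $\mathfrak a^+,\mathfrak a^-\subset T$ be the ideals of the two branches. Then

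$$
A:=T/(\mathfrak a^++\mathfrak a^-)\ \cong\ T_0/J_k'T_0,\qquad\text{where }T_0=\mathbb C\{x,x',z_1,\dots,z_r\}.
$$

The presentation on the right is minimal, since $J_k'$ contains no linear forms. The surjection $T\to A$ therefore lifts to a surjection $T\to T_0$. In suitable coordinates, $T=T_0\{z'\}$ and $\mathfrak a^++\mathfrak a^-=(J_k',z')$, where $z'$ is a further set of unknowns. The minimal resolution of $A$ over $T$ is then obtained from that of $R'/J'_k$ by extending scalars and tensoring with the Koszul complex on $z'$. By Lemma 5.1,

$$
\dim\operatorname{Tor}_2^T(A,\mathbb C)\ \ge\ 2^{2^k}. \tag{5}
$$

Now consider the exact sequence

$$
0\to T/(\mathfrak a^+\cap\mathfrak a^-)\to T/\mathfrak a^+\oplus T/\mathfrak a^-\to A\to0 .
$$

It yields an exact sequence

$$
\operatorname{Tor}_2^T(T/\mathfrak a^+\oplus T/\mathfrak a^-,\mathbb C)\to\operatorname{Tor}_2^T(A,\mathbb C)\to\operatorname{Tor}_1^T(T/(\mathfrak a^+\cap\mathfrak a^-),\mathbb C).
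$$

Both branches are smooth, so the left term has dimension at most $2\binom{|E|}2$. The dimension of the right term is the minimal number of generators of $\mathfrak a^+\cap\mathfrak a^-$. By (5), this number is at least $2^{2^k}-|E|^2$.

A reduced algebraic variety is also reduced as an analytic space. Hence the prime ideal of $Y_G$ generates $\mathfrak a^+\cap\mathfrak a^-$ in $T$, and it needs at least as many generators. Coordinatewise inversion is biholomorphic near $y$, because $y$ has no zero coordinate. So the same bound holds for the prime ideal of $Y_{G,t}$ when $t<1$.

Given $I$, choose $k$ proportional to $I$ such that $G$ has at most $I$ nodes. Attach leaves until it has exactly $I$ nodes. Proposition 3.1 gives

$$
\mu(G,t)\ge 2^{2^k}-O(k^2)\qquad\text{for all }t\in[0,1].
$$

Since $N=O(k)$, inequality (2) gives $\log_2 (d(G,t)+1)\ge 2^k/O(k)$. Both claims follow for a sufficiently small $c>0$. ∎

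The structural properties of $\mathrm{QS}_t$ recalled in the Introduction are lost as well.

**Corollary 5.3.** *Let $G$ be as in Theorem 5.2, with $I$ large, and let $t\in[0,1]$. Then $\mathcal J_{G,t}$ is not Cohen–Macaulay, and it has no squarefree initial ideal in any linear coordinates.*

*Proof.* A homogeneous Cohen–Macaulay ideal is generated in degrees at most its multiplicity, as one sees from an Artinian reduction. Here the multiplicity is $2^{O(I)}$, by Proposition 2.1. A squarefree initial ideal would give generators of degree at most $N=O(I)$. Both conclusions contradict Theorem 5.2. ∎

**Remark 5.4.** Our lower bounds come from skew-symmetric tables, which lie outside the probability simplex. For tables with positive entries, equations of low degree decide membership in $X_{G,t}$. It suffices to take the generators for $\mathrm{QS}_t$ together with the quadrics $(p_{ij}+p_{ji})^2-4p_{ii}p_{jj}$. Indeed, with $s_i=\sqrt{p_{ii}}$, the quadrics give $p_{ij}+p_{ji}=2s_is_j$. The equations of $\mathrm{QS}_t$ say that the ratios $(p_{ij}-p_{ji})/(p_{ij}+p_{ji})$ are simultaneous limits of the fractions in (1).

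**Remark 5.5.** Theorems 3.4 and 5.2 concern specially constructed graphs, and they give no information about $K_I$. We do not know whether the bound in Theorem 2.2 is sharp for large $I$, or whether $d(K_I,t)$ is bounded by a polynomial in $I$ when $t<1$.
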